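# Abstraction of Linear Consensus Networks by Determinant Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siami and Motee showed that, for every $d>2$, a linear consensus network with a connected undirected coupling graph on $n$ nodes has a reweighted subnetwork with at most $dn/2$ links that preserves every normalized homogeneous systemic performance measure to relative error $\sqrt{8d}/(d+2)$. Their proof invokes the sparsification theorem of Batson, Spielman, and Srivastava, which carries all of the difficulty. We give a short, self-contained proof of both theorems with the same constants. We maximize a product of two determinants and an exponential factor over sparse weights, and compare the effect of inserting one link with that of deleting one. We then turn the argument into an exchange procedure that finds the subnetwork by solving $\mathcal O(dn^2)$ convex programs exactly.

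## I. Introduction

A densely coupled dynamical network is expensive to build, operate, and analyze. It is therefore useful to know when most of its links can be removed, and the rest reweighted, with little change in performance. Siami and Motee [1] call such a replacement an *abstraction*. Their main result [1, Thm. 4] states that every connected undirected consensus network has an abstraction of any prescribed average degree $d>2$, with an error that depends only on $d$.

The goal of this paper is a simpler proof of that result. In [1], it is deduced from the theorem of Batson, Spielman, and Srivastava [2]. The proof in [2] adds links one at a time while moving two spectral barriers, and a streamlined presentation is given in [3]. Other routes to sparsifiers of linear size use regret minimization [4], discrepancy and convex geometry [5]–[7], penalized minimization [8], and sign descent [9]. These works state bounds of the form $\mathcal O(n/\epsilon^2)$, whereas the theorem of [1] requires the exact constant of [2] for every $d>2$. The proofs of that constant known to us all follow the barrier iteration.

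Our proof examines the maximizers of a single function. It (i) gives the exact constant for every $d>2$, (ii) uses no induction, barrier shifts, or squared resolvents, and (iii) needs only compactness, first derivatives, and the determinant of a rank-one update. The idea is that inserting a suitable link always multiplies the objective by a fixed factor. At a maximizer, deleting any retained link must therefore cost at least that factor. Summing this condition over the retained links gives the spectral bound.

Several ingredients come from earlier work. The two resolvent traces below are the potentials of [2], and the choice of a link by averaging is also taken from there. The closest variational argument is that of Friedland [8]. He minimizes a two-sided log-determinant barrier with a quadratic penalty, bounds the resolvent traces by a first variation, and iterates a partial deletion step. Determinants also serve as substitutes for spectral constraints in [7] and [10], and exchange arguments for determinants are classical in optimal design [11], [12]. Our contribution is the objective (3), whose spectral bounds are free variables, and the comparison of one insertion with one deletion. The bound itself is that of [1], [2].

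## II. Notation and Preliminaries

Graphs are finite, simple, undirected, and connected, with $n\ge2$ nodes and positive link weights. The Laplacian of $\mathcal G=(\mathcal V,\mathcal E,w)$ is
$$L=\sum_{e\in\mathcal E}w(e)\,b_eb_e^{\rm T},$$
where $b_e$ is the difference of the standard basis vectors at the two ends of $e$. The set of these Laplacians is $\mathfrak L_n$. We write $\preceq$ for the semidefinite order and $\operatorname{supp}s$ for the set of indices at which a vector $s$ is nonzero.

For a positive definite matrix $M$, a vector $v$, and $t\in\mathbb R$,
$$\det(M+tvv^{\rm T})=(1+t\,v^{\rm T}M^{-1}v)\det M, \tag{1}$$
and $M+tvv^{\rm T}$ is positive definite if the factor in parentheses is positive. Both facts hold because $M^{-1/2}(M+tvv^{\rm T})M^{-1/2}$ has eigenvalues $1,\dots,1,\,1+t\,v^{\rm T}M^{-1}v$. We also use that the derivative of $\log\det(M+tI)$ at $t=0$ is $\operatorname{Tr}M^{-1}$.

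## III. Problem Statement

The model and definitions in this section are those of [1].

### A. Network model

The consensus network $\mathfrak N(L)$ associated with $L\in\mathfrak L_n$ is
$$\dot x=-Lx+\xi,\qquad y=\Big(I-\tfrac1n\mathbf 1\mathbf 1^{\rm T}\Big)x,$$
where $\xi$ is a disturbance and $y$ measures disagreement. Its feedback links are the links of the graph of $L$.

### B. Homogeneous systemic performance measures

**Definition 1.** A map $\rho:\mathfrak L_n\to\mathbb R_+$ is a *homogeneous systemic performance measure* of order $-\alpha$, with $\alpha>0$, if it is convex and satisfies

1. $\rho(cL)=c^{-\alpha}\rho(L)$ for all $c>1$;
2. $\rho(L_1)\le\rho(L_2)$ whenever $L_2\preceq L_1$.

Its normalized index is $\Pi_\rho=\rho^{1/\alpha}$.

Applying property 1 to the Laplacian $cL$ and the scalar $1/c$ extends it to $0<c<1$. Hence $\Pi_\rho(cL)=\Pi_\rho(L)/c$ for all $c>0$. Convexity will not be needed.

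### C. Network abstraction problem

**Definition 2.** The network $\mathfrak N(L_s)$ is an *$(\epsilon,d)$-abstraction* of $\mathfrak N(L)$ if it has at most $dn/2$ links and
$$|\Pi_\rho(L)-\Pi_\rho(L_s)|\le\epsilon\,\Pi_\rho(L_s) \tag{2}$$
for every homogeneous systemic performance measure $\rho$.

## IV. Abstraction with Guaranteed Bounds

### A. Existence

We first prove the matrix theorem of [2].

**Theorem 1.** *Let $v_1,\dots,v_m\in\mathbb R^r$ be nonzero vectors with $\sum_iv_iv_i^{\rm T}=I$. Let $0<\theta<1$, and let $N\ge r/\theta^2$ be an integer. Then there is $s\in\mathbb R_+^m$ with at most $N$ nonzero entries such that $A(s):=\sum_is_iv_iv_i^{\rm T}$ satisfies*
$$I\preceq A(s)\preceq\kappa I,\qquad \kappa:=\Big(\frac{1+\theta}{1-\theta}\Big)^2 .$$

*Proof.* Let $\mathcal K_k$ be the closed cone of triples $z=(s,\ell,u)\in\mathbb R_+^m\times\mathbb R\times\mathbb R$ with
$$|\operatorname{supp}s|\le k,\qquad \ell I\preceq A(s)\preceq uI .$$
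It suffices to find a triple in $\mathcal K_N$ with $\ell>0$ and $u/\ell\le\kappa$, and then divide $s$ by $\ell$. Writing $A=A(s)$, define
$$\Phi(z)=\det(A-\ell I)\,\det(uI-A)\,e^{-h(z)},\qquad h(z)=(1-\theta)u-(1+\theta)\ell. \tag{3}$$

*Step 1: maximizers exist.* Suppose a nonzero $z\in\mathcal K_N$ has $h(z)\le0$. Then $u>0$, since $u\le 0$ would force $u=0$, $s=0$, and $\ell<0$, which gives $h(z)>0$. Hence $\ell>0$ and $u/\ell\le\frac{1+\theta}{1-\theta}\le\kappa$, and we are done.

Otherwise, compactness of the unit sphere gives $c>0$ with $h(z)\ge c\|z\|$ on $\mathcal K_N$. The determinants are polynomials in $z$, so $\Phi$ tends to zero at infinity on $\mathcal K_N$. Thus $\Phi$ attains a maximum $D_k$ on $\mathcal K_k$ for each $0\le k\le N$, and $D_k\ge\Phi(0,-1,1)>0$.

*Step 2: identities at a maximizer.* At a maximizer on any of these cones, both determinants are positive. So $X=(A-\ell I)^{-1}$ and $Y=(uI-A)^{-1}$ are positive definite, and $\ell$ and $u$ can be perturbed freely. Put $f_i=v_i^{\rm T}Xv_i>0$ and $g_i=v_i^{\rm T}Yv_i>0$. The derivatives of $\log\Phi$ in $\ell$ and $u$ vanish, which gives
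$$\sum_if_i=\operatorname{Tr}X=1+\theta,\qquad \sum_ig_i=\operatorname{Tr}Y=1-\theta. \tag{4}$$
By (1), replacing $s_i$ with $s_i+t$ multiplies $\Phi$ by
$$(1+tf_i)(1-tg_i), \tag{5}$$
and preserves $\ell I\prec A\prec uI$ if both factors are positive.

*Step 3: insert one vector.* Take a maximizer on $\mathcal K_{N-1}$. By (4), some $i$ has $f_i/g_i\ge\frac{1+\theta}{1-\theta}$. Choose $t>0$ with $tg_i=\frac\theta{1+\theta}$. Then $1-tg_i=\frac1{1+\theta}$ and $1+tf_i\ge\frac1{1-\theta}$. The new triple lies in $\mathcal K_N$, so
$$D_N\ge\frac{D_{N-1}}{1-\theta^2}. \tag{6}$$

*Step 4: delete one vector.* Now take a maximizer on $\mathcal K_N$. It has exactly $N$ positive weights, because $D_N>D_{N-1}$. If $s_i>0$, then $t=0$ is a local maximum of (5), so $f_i=g_i$. We may therefore define $p_i=s_if_i=s_ig_i$ for every $i$.

If $0<p_i<\theta$, the choice $t=-s_i$ gives a triple in $\mathcal K_{N-1}$ of value
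$$(1-p_i^2)D_N>(1-\theta^2)D_N\ge D_{N-1},$$
which is impossible. Thus $p_i\ge\theta$ for all $N$ retained indices, and
$$P:=\sum_ip_i\ge\theta N\ge r/\theta .$$

*Step 5: read off the bounds.* Since $AX=I+\ell X$ and $AY=uY-I$, (4) gives
$$P=\operatorname{Tr}(AX)=r+(1+\theta)\ell,\qquad P=\operatorname{Tr}(AY)=(1-\theta)u-r. \tag{7}$$
As $r\le\theta P$, we conclude that $\ell>0$ and
$$\frac u\ell=\frac{1+\theta}{1-\theta}\cdot\frac{P+r}{P-r}\le\Big(\frac{1+\theta}{1-\theta}\Big)^2. \qquad\blacksquare$$

The main theorem of [1] follows by a change of coordinates.

**Theorem 2.** *Let $\mathfrak N(L)$ have connected undirected coupling graph $(\mathcal V,\mathcal E,w)$, and let $d>2$. Then there is a network $\mathfrak N(L_s)$ with coupling graph $(\mathcal V,\mathcal E_s,w_s)$ such that*

*(i) $\mathfrak N(L_s)$ is a $\big(\frac{\sqrt{8d}}{d+2},d\big)$-abstraction of $\mathfrak N(L)$;*

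*(ii) $\mathcal E_s\subseteq\mathcal E$.*

*Proof.* Set
$$r=n-1,\qquad\theta=\sqrt{2/d},\qquad N=\lfloor dn/2\rfloor,\qquad\epsilon=\frac{2\theta}{1+\theta^2}=\frac{\sqrt{8d}}{d+2}<1 .$$
Then $N>dn/2-1>r/\theta^2$ and $(1-\epsilon)\kappa=1+\epsilon$.

Let a bar denote deletion of the last coordinate of a vector, or of the last row and column of a matrix. Connectivity makes $\bar L$ positive definite. The vectors
$$v_e=\sqrt{w(e)}\,\bar L^{-1/2}\bar b_e,\qquad e\in\mathcal E,$$
are nonzero and satisfy $\sum_ev_ev_e^{\rm T}=I$. Take $s$ from Theorem 1, and put $\mathcal E_s=\operatorname{supp}s$ and $w_s(e)=(1-\epsilon)s_ew(e)$. Then $\mathcal E_s\subseteq\mathcal E$, $|\mathcal E_s|\le dn/2$, and
$$\bar L_s=(1-\epsilon)\bar L^{1/2}A(s)\bar L^{1/2}.$$
Hence $(1-\epsilon)\bar L\preceq\bar L_s\preceq(1+\epsilon)\bar L$. A Laplacian quadratic form is unchanged when a multiple of $\mathbf 1$ is added to its argument, so
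$$(1-\epsilon)L\preceq L_s\preceq(1+\epsilon)L .$$
In particular, the new graph is connected. For every $\rho$, monotonicity and homogeneity now give
$$\frac{\Pi_\rho(L)}{1+\epsilon}\le\Pi_\rho(L_s)\le\frac{\Pi_\rho(L)}{1-\epsilon},$$
which is (2). $\blacksquare$

**Remark 1.** The proof of Theorem 1 also covers nonzero positive semidefinite summands $B_i$ of any rank with $\sum_iB_i=I$, the setting of [13]. Put $f_i=\operatorname{Tr}(XB_i)$ and $g_i=\operatorname{Tr}(YB_i)$. If $C\succeq0$ and $1+t\operatorname{Tr}C>0$, then $I+tC\succ0$ and $\det(I+tC)\ge1+t\operatorname{Tr}C$, by the Weierstrass product inequality. So, when its two factors are positive, (5) is a lower bound for the factor by which $\Phi$ changes, and it is exact at $t=0$. Steps 3 and 4 use nothing more.

### B. An exchange algorithm

The proof of Theorem 2 is complete. This subsection shows that its weights can be found without searching over all supports. Keep $r,\theta,N$ and the vectors from that proof, indexed by $1,\dots,m$. For an index set $S$, let $\mathcal K(S)$ be the closed convex cone of triples $(s,\ell,u)$ with $s\ge0$, $\operatorname{supp}s\subseteq S$, and $\ell I\preceq A(s)\preceq uI$. Since $\log\Phi$ is concave on $\mathcal K(S)$, lines 1 and 2 below are convex programs.

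**Algorithm 1.** Start with $S=\emptyset$ and repeat the following round.

1. If some $s\ge0$ supported in $S$ satisfies $I\preceq A(s)\preceq\kappa I$, return it.
2. Maximize $\Phi$ on $\mathcal K(S)$, and compute $f_i$ and $g_i$ at the maximizer.
3. If $|S|<N$, add to $S$ an index maximizing $f_i/g_i$. Otherwise, remove an index $i\in S$ minimizing $s_if_i$.

**Proposition 1.** *If its convex programs are solved exactly, Algorithm 1 returns weights satisfying Theorem 1 within $(4r+1)N+1=\mathcal O(dn^2)$ rounds.*

*Proof.* Consider a round in which the test in line 1 fails. Steps 1 and 2 apply to $\mathcal K(S)$, so a maximizer exists and (4) and (5) hold there. By (5), we have $f_i\le g_i$ for $i\in S$, with equality if $s_i>0$. Thus (7) holds. Moreover $P<r/\theta$, since otherwise Step 5 would make the test succeed.

An inserted index has $f_i>g_i$, so it is not already in $S$. The first $N$ rounds are therefore insertions, and afterwards deletions and insertions alternate.

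Track the quantity $\Psi=(1-\theta^2)^{|S|}\max_{\mathcal K(S)}\Phi$. By Step 3, an insertion does not decrease $\Psi$. A deleted index has $p_i\le P/N<\eta$, where $\eta:=r/(\theta N)\le\theta$. Since $\theta^2N>r+1-\theta^2$,
$$\theta^2-\eta^2\ge\theta^2-\theta\eta=\frac{\theta^2N-r}{N}>\frac{1-\theta^2}{N}.$$
By (5), a deletion thus multiplies $\Psi$ by at least $\frac{1-\eta^2}{1-\theta^2}\ge1+\frac1N$.

It remains to bound $\Psi$. From (7),
$$h=2r,\qquad u-\ell=\frac{2(r+\theta P)}{1-\theta^2}<\frac{4r}{1-\theta^2}.$$
In the first round $A=0$ and $P=0$, so $\Psi$ equals $\Psi_0=r^{2r}(1-\theta^2)^{-r}e^{-2r}$. At the start of a deletion round, $|S|=N\ge r$. Each eigenvalue $\lambda$ of $A$ satisfies $(\lambda-\ell)(u-\lambda)\le(u-\ell)^2/4$, so
$$\Psi<(1-\theta^2)^r\Big(\frac{2r}{1-\theta^2}\Big)^{2r}e^{-2r}=4^r\Psi_0 .$$
If a $j$th deletion occurs, then $(1+1/N)^{j-1}<4^r\le(1+1/N)^{2rN}$. There are therefore at most $2rN$ deletions, and the bound on the number of rounds follows. $\blacksquare$

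## V. Discussion

The proof in [2] maintains bounds on $\operatorname{Tr}X$ and $\operatorname{Tr}Y$ throughout an induction. It requires a shift lemma for each barrier, both involving squared resolvents, and a Cauchy–Schwarz estimate to show that the two shifts are compatible. Six parameters are then tuned to obtain the constant. In our proof, the two traces are fixed by stationarity in $\ell$ and $u$, and changing a weight has the exact effect (5). There is one parameter, $\theta$. The two factors $\frac{1+\theta}{1-\theta}$ in $\kappa$ also have separate sources: one is the ratio of the traces in (4), and the other comes from $p_i\ge\theta$.

The simplification concerns the proof and not the running time. Proposition 1 counts exactly solved convex programs and makes no claim about bit complexity. For large networks, sampling by effective resistance [14], as used in [1], runs in nearly linear time at the cost of a logarithmic factor in the number of links. The algorithms of [9] and [15] remove that factor, with unspecified constants in the link count.
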